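# Streaming and Approximate Clustering for the Kullback-Leibler Divergence with Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-median problem under the Kullback-Leibler divergence for $n$ arbitrary nonnegative vectors in $\mathbb{R}^d$, zero entries included. Earlier relative-error coresets and $(1+\epsilon)$-approximate streaming algorithms need all entries to be bounded away from zero. We remove this assumption. We give a one-pass algorithm for insertion-only streams that stores $\mathcal{O}(kd\epsilon^{-2}\log^7(nd/\epsilon))$ real numbers and, with probability $0.9$, outputs a $(1+\epsilon)$-approximate solution. Updates take expected polynomial time, while the final search for the centers takes time exponential in $kd$.

The algorithm keeps single entries of the input points and uses them to estimate a truncated cost for all sets of $k$ centers. For this estimation task its space is optimal up to logarithmic factors if $2\le k\le d$ and $\epsilon\ge d^{-1/2}$. We also construct coresets of $\tilde{\mathcal{O}}(k^2d/\epsilon^2)$ points on which any offline algorithm can be run. Finally, we show that the result fails for every power divergence with a stronger singularity, including the Itakura-Saito divergence. There, for $2\le k\le d$, any one-pass constant factor approximation needs $\Omega\big(\binom{d}{k-1}\big)$ bits.

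## 1 Introduction

Suppose that $n$ sources have to be compressed with only $k$ codes. If a source with distribution $p$ is encoded with the ideal code for a distribution $c$, the loss per symbol is the Kullback-Leibler divergence $\mathrm{D}(p,c)$. Choosing the codes is therefore a $k$-median problem. The same problem arises when documents or words are grouped by their empirical distributions.

Such data contain many zeros, and there the divergence is singular: $\mathrm{D}(p,c)=\infty$ as soon as $c_j=0<p_j$. Coreset constructions for Bregman divergences avoid this by assuming *$\mu$-similarity*, that is, that the divergence is within a factor $1/\mu$ of a squared Mahalanobis distance. For the Kullback-Leibler divergence one confines all entries to an interval $[\lambda,\upsilon]$ with $\lambda>0$ and obtains $\mu=\lambda/\upsilon$. The size bounds grow at least polynomially in $1/\mu$, and a single zero makes them void. Ackermann and Blömer [2] gave the first coresets and streaming algorithms of this kind. Among their open problems are strong coresets, coresets whose size is independent of $d$, and domains with singularities.

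A simple example shows why singularities are an obstacle. For a set $J\subseteq[d]$ of size $k<d$, let $p_J$ be the uniform distribution on $J$. Let $C_J$ consist of the uniform distributions on $[d]\setminus\{j\}$ for $j\in J$. Among the points $p_{J'}$, only $p_J$ has infinite divergence from all of $C_J$. So a summary that approximates the cost of every solution within a finite factor must record which of the $\binom dk$ points are present.

We show that this obstacle does not affect the task of finding a good clustering. For fixed $\epsilon$, that task can be solved in one pass with little more memory than the $k$ centers occupy.

**1.1 Related work.** Banerjee et al. [7] extended Lloyd's heuristic to all Bregman divergences. The problem is NP-hard [3], and approximation schemes for fixed $k$ and $\mu$-similar divergences were given in [4, 2]. The weak coresets of [2] preserve the cost of all solutions taken from a finite set $\Gamma$, and we use this idea as well.

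Lucic, Bachem and Krause [21] constructed strong coresets whose size is polynomial in $k$, $d$, $1/\epsilon$ and $1/\mu$. Feldman, Schmidt and Sohler [16] obtained summaries for a subclass of $\mu$-similar divergences whose cardinality is independent of $n$ and $d$ but exponential in $1/\epsilon$. Coresets with additive error appear in [6, 12].

For unrestricted distributions, Chaudhuri and McGregor [11] gave an $\mathcal{O}(\log n)$-approximation by comparing the divergence with the Hellinger distance. That comparison is our starting point. Guha, Indyk and McGregor [18] ruled out small multiplicative sketches of information divergences when the stream updates single coordinates. Abdullah et al. [1] sketched symmetric measures such as the Jensen-Shannon divergence. For Euclidean $k$-means, see [14] for streaming algorithms and [24] for space lower bounds.

We know of no earlier one-pass $(1+\epsilon)$-approximation for unrestricted Kullback-Leibler clustering with space polynomial in $k$, $d$, $1/\epsilon$ and $\log n$.

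**1.2 Our results.** For $p,c\in\mathbb{R}^d_{\ge0}$ let
$$\mathrm{D}(p,c)=\sum_{j=1}^d g(p_j,c_j),\qquad g(x,y)=x\ln\frac xy-x+y,$$
where $g(0,y)=y$, and $g(x,0)=\infty$ for $x>0$. A *solution* is a nonempty set $C\subseteq\mathbb{R}^d_{\ge0}$ of at most $k$ centers. For a multiset $P$ of $n$ points we write $\mathrm{D}(p,C)=\min_{c\in C}\mathrm{D}(p,c)$ and $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm{D}(p,C)$. The minimum cost is $opt_k(P)$. For a weighted set, the sum is weighted.

The points arrive one at a time in an arbitrary order that is fixed in advance, and $n\ge\max\{k,2\}$ is known. We assume $0<\epsilon\le\frac12$. A word holds one real number, and elementary functions are evaluated exactly. The notation $\tilde{\mathcal{O}}$ hides powers of $\log(nd/\epsilon)$.

- A $(1+\epsilon)$-approximate solution can be found with probability $0.9$ in one pass with $\mathcal{O}(kd\epsilon^{-2}\log^7(nd/\epsilon))$ words (Theorem 4.1). The bound does not depend on the magnitudes of the entries. Extracting the solution takes time $2^{\mathcal{O}(kd\log(nd/\epsilon))}$.
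- The same summary estimates, for all solutions simultaneously, a cost in which logarithms of likelihood ratios are truncated (Theorem 3.1). For $2\le k\le d$ and $\epsilon\ge d^{-1/2}$, this task needs $\Omega(kd/(\epsilon\log d)^2)$ bits (Section 5.1).
- One pass and polynomial time suffice to compute, with probability $0.9$, a weighted subset of $\tilde{\mathcal{O}}(k^2d/\epsilon^2)$ points on which any $\alpha$-approximation yields an $\alpha(1+\mathcal{O}(\epsilon))$-approximation for $P$ (Theorem 4.2).
- The separable Bregman divergences with $\phi''(t)=t^{\beta-2}$ are singular exactly for $\beta\le1$, and $\beta=1$ is the Kullback-Leibler divergence. For every $\beta<1$, no one-pass constant factor approximation uses $\mathrm{poly}(k,d,\log n)$ bits (Theorem 5.2).

**1.3 Our techniques.** We first replace $\mathrm{D}$ by a truncated divergence $\mathrm{D}_\Lambda$ with $\Lambda=\mathcal{O}(\log(nd/\epsilon))$. A solution for $\mathrm{D}_\Lambda$ can be converted into an almost equally good solution for $\mathrm{D}$ without looking at the input again. Moreover, $\sqrt{\mathrm{D}_\Lambda(p,c)}$ is $\sqrt{2\Lambda}$-Lipschitz in $p$ with respect to the Hellinger distance. The logarithm that enters the approximation ratio in [11] then enters only the variance of our estimators.

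Next, an online facility location algorithm moves the input to a few anchor points. It remains to estimate how much these moves have changed the cost. Keeping whole points would be too expensive, since about $kd/\epsilon^2$ of them are needed (Corollary 5.1). We therefore keep only some coordinates of each sampled move, chosen by $\ell_2$-sampling as in the inner product estimators of [13].

The minimum over the centers makes the resulting estimate biased. A direct approach would use about $\epsilon^{-2}$ moves with about $\epsilon^{-2}$ coordinates each. The multilevel Monte Carlo method [17] reduces the total to $\tilde{\mathcal{O}}(\epsilon^{-2})$ entries for one solution. The median of $\tilde{\mathcal{O}}(kd)$ repetitions then covers all solutions from a suitable finite set $\Gamma$.

## 2 Preliminaries

This section introduces the truncated divergence, relates it to the original problem, and describes the anchors. We write $\mathrm{H}(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, with roots taken coordinatewise. The minimum of $\sum_{p\in P}\mathrm{H}(p,C)^2$ over all solutions is denoted by $opt^{\mathrm H}$.

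**2.1 The truncated divergence.**

DEFINITION 2.1. *For $\Lambda\ge16$ and $x,y\ge0$ let*
$$g_\Lambda(x,y)=\begin{cases}g(x,y)&\text{if }x\le e^\Lambda y,\\ \Lambda x-(e^\Lambda-1)y&\text{otherwise.}\end{cases}$$
*We set $\mathrm{D}_\Lambda(p,c)=\sum_jg_\Lambda(p_j,c_j)$ and define $\mathrm{cost}_\Lambda$ accordingly. Throughout, $L=\sqrt{2\Lambda}$.*

Equivalently, $g_\Lambda(x,y)=\sup_{s\le\Lambda}\big(xs-y(e^s-1)\big)$. The same supremum over all real $s$ equals $g(x,y)$, so $g_\Lambda\le g$. If $p$ is a probability vector and all entries of $c$ are at least $e^{-\Lambda}$, then $\mathrm{D}_\Lambda(p,c)=\mathrm{D}(p,c)$.

LEMMA 2.1. *For all $p,p',c,c'\in\mathbb{R}^d_{\ge0}$ we have*

*i) $\mathrm{H}(p,c)^2\le\mathrm{D}_\Lambda(p,c)\le L^2\,\mathrm{H}(p,c)^2$,*

*ii) $\big|\sqrt{\mathrm{D}_\Lambda(p,c)}-\sqrt{\mathrm{D}_\Lambda(p',c)}\big|\le L\,\mathrm{H}(p,p')$,*

*iii) $\big|\sqrt{\mathrm{D}_\Lambda(p,c)}-\sqrt{\mathrm{D}_\Lambda(p,c')}\big|\le 2e^{\Lambda/2}\,\mathrm{H}(c,c')$.*

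*Proof.* By the triangle inequality in $\ell_2$ it suffices to treat $d=1$. By continuity we may assume that the arguments $x,y$ are positive. Put $t=\sqrt{x/y}$ and $s=\min\{\Lambda,2\ln t\}$. Then $g_\Lambda(x,y)=y\,G(t)$, where $G(t)=t^2s-e^s+1$ and $G'(t)=2ts$.

If $s=2\ln t$, then $t\ln t\ge t-1$ gives $G(t)\ge(t-1)^2$. If $t\ge e$, then $s\ge2$ and $e^s\le t^2$, so $G(t)\ge t^2s/2\ge(t-1)^2$. These cases cover all $t$, which proves the lower bound in i).

For $t\ne1$, the derivative of $\sqrt{g_\Lambda}$ with respect to $\sqrt x$ has absolute value $t|s|/\sqrt{G(t)}$. For $t\le e$ this is at most $2t|\ln t|/|t-1|\le2e\le L$. For $t\ge e$ it is at most $\sqrt{2s}\le L$. This proves ii), and the choice $p'=c$ gives the upper bound in i).

Finally, $\partial g_\Lambda/\partial y=1-e^s$. Hence, for $t\neq1$, the derivative of $\sqrt{g_\Lambda}$ with respect to $\sqrt y$ has absolute value at most $|e^s-1|/|t-1|\le e^{\Lambda/2}+1$. This proves iii). □

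Statements i) and ii) remain true if $c$ is replaced by a solution $C$.

**2.2 Returning to the original divergence.** A solution of small truncated cost can have infinite cost. Raising its smallest entries repairs this.

LEMMA 2.2. *Let $\Lambda\ge\ln(4nd/\epsilon)$ and $Z\ge\mathrm{cost}_\Lambda(P,C)$. Obtain $C^+$ from $C$ by replacing every entry $c_j$ with $\max\{c_j,\epsilon Z/(nd)\}$. Then all $p\in P$ satisfy*
$$\mathrm{D}(p,C^+)\le\mathrm{D}_\Lambda(p,C)+\epsilon Z/n .$$

*Proof.* Let $c\in C$ minimize $\mathrm{D}_\Lambda(p,c)$, and let $c^+$ be its raised version. By Lemma 2.1 i),
$$\sqrt{p_j}\le\sqrt{c_j}+\sqrt Z\le\big(1+\sqrt{nd/\epsilon}\big)\sqrt{c_j^+}\le e^{\Lambda/2}\sqrt{c_j^+}.$$
Thus $\mathrm{D}(p,c^+)=\mathrm{D}_\Lambda(p,c^+)$. Since $\partial g_\Lambda/\partial y\le1$, raising $d$ entries by at most $\epsilon Z/(nd)$ each adds at most $\epsilon Z/n$. □

**2.3 Anchors and moves.** We regard each input point as a unit of weight that starts at its own position. A *move* $e=(x_e,a_e,w_e)$ carries $w_e$ units from $x_e$ to $a_e$. Its length is $r_e=\mathrm{H}(x_e,a_e)$ and its *price* is $w_er_e^2$.

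The next lemma is a version of Meyerson's algorithm [22], run in phases as in [10, 9]. A full proof is in the appendix.

LEMMA 2.3. *There is a randomized one-pass algorithm that works in phases $0,\ldots,I$ with thresholds $f_i\ge0$, where $f_{i+1}\ge4f_i$, and has the following properties for some $K=\mathcal{O}(k\log n)$.*

*i) Each phase selects at most $K$ input points, called its anchors. Every move ends at an anchor of the current phase, and both endpoints are in memory when the move is made. At the end, all weight lies on the anchors of phase $I$.*

*ii) In phase $i$ each unit is moved at most once, and the total price is at most $2Kf_i$.*

*iii) With probability at least $0.95$ we have $Kf_I=\mathcal{O}(opt^{\mathrm H})$, with an absolute constant.*

*The algorithm uses $\mathcal{O}(Kd)$ words and expected time $\mathrm{poly}(k,d,\log n)$ per point.*

We call a run *good* if the bound in iii) holds. Let $A$ be the weighted set of anchors of phase $I$. Choose $C_0\subseteq A$ of size $\min\{k,|A|\}$ by farthest-first traversal, and define
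$$\sigma=\max_{a\in A}\mathrm{H}(a,C_0),\qquad F=Kf_I+\sigma^2 .$$
The price of phase $i$ is at most $2\cdot4^{i-I}F$. Let $\pi_i(p)$ be the position of the unit $p$ after phase $i$, where $\pi_i(p)=p$ if $p$ has not yet arrived. By ii) and Minkowski's inequality,
$$\sum_{p\in P}\mathrm{H}(p,\pi_i(p))^2\le\Big(\sum_{i'\le i}\sqrt{2Kf_{i'}}\Big)^2\le8Kf_I\le 8F.\tag{2.1}$$
Consequently,
$$\mathrm{cost}_\Lambda(P,C_0)\le L^2(16Kf_I+2n\sigma^2)\le16nL^2F.\tag{2.2}$$
If $\sigma>0$, then $k+1$ input points have pairwise distances at least $\sigma$, and so $\sigma^2\le2\,opt^{\mathrm H}$. Hence there is an absolute constant $c_0$ such that, in a good run, every solution $C$ satisfies
$$F\le c_0\,opt^{\mathrm H}\le c_0\,\mathrm{cost}_\Lambda(P,C).\tag{2.3}$$

## 3 Sketch construction

We now build a summary that estimates the truncated cost of every solution.

**3.1 Cost sketches.**

DEFINITION 3.1. *A* $(k,\epsilon,\Lambda)$-sketch *of $P$ is a data structure that, for every solution $C$, returns a number between $(1-\epsilon)\,\mathrm{cost}_\Lambda(P,C)$ and $(1+\epsilon)\,\mathrm{cost}_\Lambda(P,C)$.*

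THEOREM 3.1. *Let $\Lambda\ge16$, and let $P$ be any stream of $n$ points in $\mathbb{R}^d_{\ge0}$. With probability at least $0.9$, a $(k,\epsilon,\Lambda)$-sketch of $P$ can be computed in one pass using*
$$\mathcal{O}\Big(\frac{kd}{\epsilon^2}\big(\Lambda+\log\tfrac{nd}{\epsilon}\big)^7\Big)$$
*words. The expected update time and the query time are polynomial in this bound.*

**3.2 Sampling moves and coordinates.** Let $T=\lceil\log_2(c_1L^2/\epsilon)\rceil$ for a sufficiently large absolute constant $c_1$, and let $b=\lceil8\ln(k4^T)\rceil$. The number $M$ is fixed at the end of Section 3.3. For a move from $x$ to $a$ of length $r>0$, define a distribution on the coordinates by
$$q_j=(\sqrt{x_j}-\sqrt{a_j})^2/r^2 .$$
A *probe of level $\ell$* for this move records its phase, the index of its anchor $a$, its length $r$, and $b$ groups of $2^\ell$ pairs $(j,x_j)$. All indices $j$ are drawn independently from $q$.

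**Algorithm Sketch**$(P,k)$**:**

1. *Run the algorithm of Lemma 2.3. Keep the anchors of the last $T$ phases and the total price $R$ of all moves so far.*
2. *Maintain $M$ blocks. For each $\ell=0,\ldots,2T$, a block has $N_\ell=T^24^T2^{-\ell}$ probes of level $\ell$. Initially all probes are empty.*
3. *When a move $e$ of positive price is made, update $R$. Then overwrite each probe, independently with probability $w_er_e^2/R$, by a fresh probe of the same level for $e$.*

From now on we condition on the run of the anchor algorithm. At the end of the stream the probes are independent, and each belongs to move $e$ with probability $w_er_e^2/R$. We have $R\le3F$. We call a move *recent* if it was made in one of the last $T$ phases. The anchor of a recent move is still in memory.

**3.3 Proof of Theorem 3.1.** We first fix a solution $C$ and show that a single block estimates its cost. Afterwards we extend the estimate to all solutions.

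For a move $e$ define
$$\Delta_e=\mathrm{D}_\Lambda(x_e,C)-\mathrm{D}_\Lambda(a_e,C),\qquad u_e=\sqrt{\mathrm{D}_\Lambda(a_e,C)}+Lr_e .$$
Lemma 2.1 ii) gives $|\Delta_e|\le2Lr_eu_e$. Following each unit along its moves, we obtain
$$\mathrm{cost}_\Lambda(P,C)=\mathrm{cost}_\Lambda(A,C)+\sum_ew_e\Delta_e.\tag{3.1}$$
Moves of length zero contribute nothing, and we ignore them. Let $V=\mathrm{cost}_\Lambda(P,C)+L^2F$.

LEMMA 3.1. *The set $E_i$ of moves in phase $i$ satisfies*
$$\sum_{e\in E_i}w_eu_e^2\le36V\qquad\text{and}\qquad\sum_{e\in E_i}w_eLr_eu_e\le9\cdot2^{i-I}V .$$

*Proof.* Each unit is moved at most once in phase $i$. By Lemma 2.1 ii) and (2.1),
$$\sum_{e\in E_i}w_e\mathrm{D}_\Lambda(a_e,C)\le\sum_{p\in P}\mathrm{D}_\Lambda(\pi_i(p),C)\le2\,\mathrm{cost}_\Lambda(P,C)+16L^2F .$$
Moreover, $\sum_{e\in E_i}w_eL^2r_e^2\le2\cdot4^{i-I}L^2F$. The first claim follows from $u_e^2\le2\mathrm{D}_\Lambda(a_e,C)+2L^2r_e^2$. The second follows from the first by the Cauchy-Schwarz inequality. □

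Consider a probe of level $\ell$ for a recent move $e$. We omit the index $e$ on $x,a,r,u$. Call $c\in C$ a *candidate* if
$$\sqrt{\mathrm{D}_\Lambda(a,c)}\le\sqrt{\mathrm{D}_\Lambda(a,C)}+2Lr .$$
For every candidate $c$ and every stored pair $(j,x_j)$, compute
$$X_c=\mathrm{D}_\Lambda(a,c)+\frac{g_\Lambda(x_j,c_j)-g_\Lambda(a_j,c_j)}{q_j}.$$
Average these values within each group, and let $\hat X_c$ be the median of the $b$ averages. Define $\hat\Delta_{e,\ell}$ to be the point of the interval $[-2Lru,2Lru]$ that is closest to $\min_c\hat X_c-\mathrm{D}_\Lambda(a,C)$, where the minimum is over the candidates. This computation uses only $C$, the anchor and the probe.

LEMMA 3.2. *For $0\le\ell\le2T$ we have $\mathrm{E}\big[(\hat\Delta_{e,\ell}-\Delta_e)^2\big]\le116\cdot2^{-\ell}(Lru)^2$.*

*Proof.* If $q_j=0$, then $x_j=a_j$. Hence $\mathrm{E}[X_c]=\mathrm{D}_\Lambda(x,c)$. Applying Lemma 2.1 ii) to each coordinate gives
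$$\begin{aligned}\mathrm{Var}[X_c]&\le\sum_{j:\,q_j>0}\frac{\big(g_\Lambda(x_j,c_j)-g_\Lambda(a_j,c_j)\big)^2}{q_j}\\&\le L^2r^2\sum_j\Big(\sqrt{g_\Lambda(x_j,c_j)}+\sqrt{g_\Lambda(a_j,c_j)}\Big)^2\\&\le L^2r^2\Big(\sqrt{\mathrm{D}_\Lambda(x,c)}+\sqrt{\mathrm{D}_\Lambda(a,c)}\Big)^2 .\end{aligned}$$
For a candidate, the last bracket is at most $2\sqrt{\mathrm{D}_\Lambda(a,C)}+5Lr\le5u$.

By Chebyshev's inequality, a group average has error at most $10\cdot2^{-\ell/2}Lru$ with probability at least $\frac34$. By Hoeffding's inequality, all medians $\hat X_c$ obey this error bound, except with probability $ke^{-b/8}\le2^{-\ell}$.

Two applications of Lemma 2.1 ii) show that a best center for $x$ is a candidate. So if all medians obey the error bound, their minimum estimates $\mathrm{D}_\Lambda(x,C)$ within the same bound. Clipping does not increase the error, because the interval contains $\Delta_e$. In the exceptional case the error is at most $4Lru$. The two cases contribute $100$ and $16$ to the constant. □

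We now combine the levels. From a probe of level $\ell\ge1$ we also compute $\hat\Delta_{e,\ell-1}$, using the first half of each group, and we put $\hat\Delta_{e,-1}=0$. The *value* of the probe is
$$Y_\ell=\frac{R}{r_e^2}\big(\hat\Delta_{e,\ell}-\hat\Delta_{e,\ell-1}\big)$$
if its move $e$ is recent. Otherwise, or if the probe is empty, the value is $0$. Let $\bar Y_\ell$ be the average value of the $N_\ell$ probes of level $\ell$ in one block. The estimate of this block is
$$Z(C)=\mathrm{cost}_\Lambda(A,C)+\sum_{\ell=0}^{2T}\bar Y_\ell .$$

LEMMA 3.3. *In a good run, for every fixed solution $C$, with probability at least $\frac34$ we have*
$$|Z(C)-\mathrm{cost}_\Lambda(P,C)|\le\tfrac\epsilon2\,\mathrm{cost}_\Lambda(P,C).$$

*Proof.* The expectations telescope:
$$\sum_{\ell=0}^{2T}\mathrm{E}[Y_\ell]=\sum_{e\text{ recent}}w_e\,\mathrm{E}[\hat\Delta_{e,2T}].$$
We compare this with (3.1). By Lemmas 3.1 and 3.2, the bias of $Z(C)$ is at most
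$$\sum_{e\text{ not recent}}2w_eLr_eu_e+11\cdot2^{-T}\sum_{e\text{ recent}}w_eLr_eu_e=\mathcal{O}(2^{-T}V).$$

Next, $\mathrm{E}\big[(\hat\Delta_{e,\ell}-\hat\Delta_{e,\ell-1})^2\big]=\mathcal{O}\big(2^{-\ell}(Lr_eu_e)^2\big)$. For $\ell\ge1$ this follows from Lemma 3.2, and for $\ell=0$ from the clipping. Therefore
$$\begin{aligned}\mathrm{E}[Y_\ell^2]&\le\sum_{e\text{ recent}}\frac{w_er_e^2}{R}\cdot\frac{R^2}{r_e^4}\cdot\mathcal{O}\big(2^{-\ell}L^2r_e^2u_e^2\big)\\&=\mathcal{O}(2^{-\ell}L^2R)\sum_{e\text{ recent}}w_eu_e^2\;=\;\mathcal{O}(2^{-\ell}TV^2),\end{aligned}$$
where we used Lemma 3.1 and $L^2R\le3V$. The probes are independent, so
$$\mathrm{Var}[Z(C)]\le\sum_{\ell=0}^{2T}\frac{\mathrm{E}[Y_\ell^2]}{N_\ell}=\mathcal{O}(4^{-T}V^2).$$

By (2.3) we have $V\le(1+c_0L^2)\,\mathrm{cost}_\Lambda(P,C)$. If $c_1$ is large enough, the mean squared error of $Z(C)$ is thus at most $\big(\frac\epsilon4\mathrm{cost}_\Lambda(P,C)\big)^2$. Markov's inequality completes the proof. □

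Let $\hat Z(C)$ be the median of the estimates of the $M$ blocks. To handle all solutions at once, put
$$U_0=\frac{128\,nL^2F}{\epsilon^2},\qquad\eta=\frac{\epsilon\sqrt F}{20\,e^{\Lambda/2}\sqrt{c_0nd}} .$$

**Algorithm Query**$(C)$**:**

1. *Compute $U=\mathrm{cost}_\Lambda(A,C)$. If $U\ge U_0$, return $U$.*
2. *Delete every center $c$ with $\mathrm{H}(c,A)>2\sqrt{U_0}$. In the remaining centers, round each $\sqrt{c_j}$ down to a multiple of $\eta$. Call the result $\tilde C$.*
3. *Return $\hat Z(\tilde C)$.*

By (2.1) and Lemma 2.1 ii),
$$\Big|\sqrt U-\sqrt{\mathrm{cost}_\Lambda(P,C)}\Big|\le L\sqrt{8F}\le\tfrac\epsilon4\sqrt{U_0}.\tag{3.2}$$
So an answer given in step 1 has relative error at most $\epsilon$. If $F=0$, every query is answered in step 1. Assume from now on that $F>0$ and that the run is good.

Suppose that $U<U_0$. Then $\mathrm{cost}_\Lambda(P,C)\le2U_0$ by (3.2). A center that is best for some $p\in P$ lies within distance $\sqrt{2U_0}$ of $p$, and hence within distance $\sqrt{2U_0}+\sqrt{8F}\le2\sqrt{U_0}$ of $A$. The deletions therefore leave the cost unchanged. By Lemma 2.1 iii) and (2.3), the rounding satisfies
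$$\Big|\sqrt{\mathrm{cost}_\Lambda(P,\tilde C)}-\sqrt{\mathrm{cost}_\Lambda(P,C)}\Big|\le2e^{\Lambda/2}\eta\sqrt{nd}\le\tfrac{\epsilon}{10}\sqrt{\mathrm{cost}_\Lambda(P,C)}.\tag{3.3}$$

Let $\Gamma$ be the set of all $c$ such that $\sqrt c\in\eta\,\mathbb{Z}_{\ge0}^d$ and $\|\sqrt c-\sqrt a\|_\infty\le2\sqrt{U_0}+\eta$ for some $a\in A$. Then $\tilde C\subseteq\Gamma$, and $\Gamma$ is determined by the run of the anchor algorithm. Its size is at most
$$\gamma=K\big(4\sqrt{U_0}/\eta+3\big)^d .$$
The factor $\sqrt F$ cancels in $\gamma$, so we can choose $M=\lceil8\ln(20\gamma^k)\rceil$ before the stream starts.

By Lemma 3.3, Hoeffding's inequality and a union bound, with probability at least $0.95$ we have
$$|\hat Z(C')-\mathrm{cost}_\Lambda(P,C')|\le\tfrac\epsilon2\,\mathrm{cost}_\Lambda(P,C')\quad\text{for all solutions }C'\subseteq\Gamma.\tag{3.4}$$
Together with (3.3), this shows that all queries have relative error at most $\epsilon$. The probability that the run is good and (3.4) holds is at least $0.9$.

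Finally, let $\Lambda'=\Lambda+\log(nd/\epsilon)$. Then $T,b=\mathcal{O}(\Lambda')$, $4^T=\mathcal{O}(\Lambda^2/\epsilon^2)$ and $M=\mathcal{O}(kd\Lambda')$. The blocks occupy $\mathcal{O}(MbT^34^T)$ words and the anchors occupy $\mathcal{O}(TKd)$ words. Both are within the stated bound. Each move and each query is processed in time polynomial in this size. □

## 4 Application to Kullback-Leibler $k$-median clustering

We return to the untruncated cost. In this section $\Lambda=16+\ln(4nd/\epsilon)$.

**4.1 A one-pass approximation scheme.**

**Algorithm StreamCluster**$(P,k)$**:**

1. *Run* SKETCH$(P,k)$*. If $F=0$, return $C_0$.*
2. *Find a solution $C\subseteq\Gamma$ that minimizes $\hat Z(C)$.*
3. *Return the solution $C^+$ of Lemma 2.2 for $Z=\hat Z(C)/(1-\frac\epsilon2)$.*

THEOREM 4.1. *Let $P$ be any stream of $n$ points in $\mathbb{R}^d_{\ge0}$. Algorithm* STREAMCLUSTER *makes one pass and uses $\mathcal{O}(kd\epsilon^{-2}\log^7(nd/\epsilon))$ words. With probability at least $0.9$ it returns a solution of cost at most*
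$$(1+4\epsilon)\,opt_k(P).$$
*The expected time per point is $\mathrm{poly}(k,d,\log n,1/\epsilon)$, and step 2 takes time $2^{\mathcal{O}(kd\log(nd/\epsilon))}$.*

*Proof.* If $F=0$, then by (2.2) every input point lies in $C_0$ and the cost is zero. So let $F>0$, and assume that the run is good and (3.4) holds.

Among $C_0$ and an optimal solution for $P$, let $C^*$ be the one with smaller truncated cost. By (2.2),
$$\mathrm{cost}_\Lambda(P,C^*)\le\min\{opt_k(P),\,16nL^2F\}.$$
By (3.2) this implies $\mathrm{cost}_\Lambda(A,C^*)<U_0$. Hence the query $C^*$ is answered by the value of $\hat Z$ on a subset of $\Gamma$. It follows that the minimum found in step 2 satisfies $\hat Z(C)\le(1+\epsilon)\,opt_k(P)$.

By (3.4) we have $Z\ge\mathrm{cost}_\Lambda(P,C)$. Lemma 2.2 now gives
$$\mathrm{cost}(P,C^+)\le(1+\epsilon)Z\le\frac{(1+\epsilon)^2}{1-\epsilon/2}\,opt_k(P)\le(1+4\epsilon)\,opt_k(P).$$
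Step 2 examines at most $\gamma^k$ solutions, one at a time. The remaining bounds come from Theorem 3.1. □

If the input consists of probability vectors, the centers can be normalized at no loss. Indeed, for $s=\|c\|_1>0$ we have $\mathrm{D}(p,c)=\mathrm{D}(p,c/s)+s-1-\ln s\ge\mathrm{D}(p,c/s)$.

**4.2 Coresets.** With more space, the exhaustive search can be replaced by any offline algorithm for weighted instances. We use two known facts. The *sensitivity* of a weighted point is the supremum, over all solutions, of its share of the total cost.

- For weighted Euclidean $k$-means, upper bounds on the sensitivities with sum $\mathcal{O}(k)$ can be computed in polynomial time [15, 23].
- Let $f_p(C)\ge0$ be cost functions, given with sensitivity bounds of sum at most $t\ge2$. Suppose that, for all positive scale factors $v_p$, the ranges $\{p:v_pf_p(C)\ge z\}$ have VC dimension at most $\nu$. Then importance sampling of $\mathcal{O}\big(t\epsilon^{-2}(\nu\log t+\log\frac1\delta)\big)$ points preserves the cost of all $C$ within a factor $1\pm\epsilon$, with probability $1-\delta$ [8, 16].

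THEOREM 4.2. *In one pass and polynomial time, storing $\tilde{\mathcal{O}}(k^2d/\epsilon^2)$ points, one can compute a weighted subset $S$ of $P$ that has the following properties with probability $0.9$.*

*i) All solutions $C$ satisfy $|\mathrm{cost}_\Lambda(S,C)-\mathrm{cost}_\Lambda(P,C)|\le\epsilon\,\mathrm{cost}_\Lambda(P,C)$.*

*ii) From any $C$ with $\mathrm{cost}(S,C)\le\alpha\,opt_k(S)$ one obtains, without access to $P$, a solution whose cost on $P$ is at most $\alpha\frac{(1+\epsilon)^3}{1-\epsilon}\,opt_k(P)$.*

*Proof.* By Lemma 2.1 i), the sensitivity of $p$ under $\mathrm{D}_\Lambda$ is at most $L^2$ times the Euclidean $k$-means sensitivity of $\sqrt p$. So we can take $t=\mathcal{O}(k\Lambda)$.

To bound $\nu$, fix $m$ points. The comparisons $p_j\le e^\Lambda c_j$ have at most $(m+1)^{kd}$ joint outcomes. Once they are fixed, each $\mathrm{D}_\Lambda(p,c)$ is an affine function of the numbers $c_j$ and $\ln c_j$, where the logarithm occurs only if $c_j>0$. We treat these numbers and $z$ as $2kd+1$ independent variables. A range is then determined by the signs of $mk$ affine functions. Hence there are $(2mk)^{\mathcal{O}(kd)}$ ranges, and $\nu=\mathcal{O}(kd\log(2kd))$.

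Every weighted set therefore has a subset of the stated size with property i). This property is preserved under unions and composes under repeated reduction. Merge-and-reduce [19], with accuracy $\Theta(\epsilon/\log n)$ and failure probability $\Theta(1/n)$ per step, gives i) in one pass.

For ii), apply i) to the single center $(y,\ldots,y)$ and let $y\to\infty$. This shows that $S$ has total weight at most $(1+\epsilon)n$. Now apply Lemma 2.2 to an optimal solution for $P$, with $Z=opt_k(P)$, and sum over $S$. We obtain $opt_k(S)\le(1+\epsilon)^2opt_k(P)$.

Given $C$, put $Z=\mathrm{cost}(S,C)/(1-\epsilon)$. By i) we have $Z\ge\mathrm{cost}_\Lambda(P,C)$, so Lemma 2.2 gives $\mathrm{cost}(P,C^+)\le(1+\epsilon)Z$. □

## 5 Lower bounds

We show that the size of the sketch is nearly optimal, and that stronger singularities cannot be handled. In this section space is counted in bits.

**5.1 The size of a sketch.** Let $2\le k\le d$, and let $P$ consist of $k$ distinct uniform distributions on subsets of $[d]$. The only solution of cost zero is $P$ itself. Hence both an approximate solution and a sketch determine $P$, and both require $\Omega(kd)$ bits. For sketches and small $\epsilon$ there is a stronger bound. Its proof follows the pattern of lower bounds for cut sketches [5].

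THEOREM 5.1. *Let $2\le k\le d$, $\Lambda\ge\ln d$ and $d^{-1/2}\le\epsilon\le1/(50\ln d)$. Every randomized method that produces, with probability $\frac23$, a $(k,\epsilon,\Lambda)$-sketch of any set of at most $d^3$ probability vectors needs $\Omega\big(kd/(\epsilon\ln d)^2\big)$ bits.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$, $N=\lfloor d/8\rfloor$ and $Q=\lfloor(50\epsilon\ln d)^{-2}\rfloor$, so that $1\le Q\le N$. We use $\kappa+2N+2Q\le d$ coordinates in three disjoint groups: tags $t\in[\kappa]$, row coordinates $(u,\pm1)$ for $u\in[N]$, and column coordinates $(v,\pm1)$ for $v\in[Q]$.

A sign array $B\in\{\pm1\}^{\kappa\times N\times Q}$ defines a set $P_B$ of $n=\kappa NQ$ points. The point $p_{tuv}$ has mass $\frac13$ on each of the coordinates $t$, $(u,+1)$ and $(v,B_{tuv})$.

Signs $x\in\{\pm1\}^{\kappa\times N}$ and $y\in\{\pm1\}^Q$ define a solution $C_{x,y}$. For each $t\in[\kappa]$ and $s\in\{\pm1\}$ it has a center $c^{t,s}$ with entries
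$$\frac{1+8[t'=t]}{3(\kappa+8)}\ \text{ at }t',\qquad\frac{1+ss'x_{tu}/2}{6N}\ \text{ at }(u,s'),\qquad\frac{1+ss'y_v/2}{6Q}\ \text{ at }(v,s').$$
These centers are probability vectors, and $p_j\le d\,c_j$ for all points and centers. So no truncation occurs, and every divergence is at most $\ln d$.

Up to an additive constant that depends only on $\kappa,N,Q$, the quantity $3\,\mathrm{D}(p_{tuv},c^{t',s})$ equals
$$-[t=t']\ln9-\ln\big(1+sx_{t'u}/2\big)-\ln\big(1+sB_{tuv}y_v/2\big).$$
The minimum is attained with $t'=t$. It equals $-\ln9-\ln\frac94$ if $x_{tu}B_{tuv}y_v=1$, and $-\ln9-\ln\frac34$ otherwise. Hence
$$\mathrm{cost}(P_{B'},C_{x,y})-\mathrm{cost}(P_B,C_{x,y})=\frac{\ln3}{6}\sum_{t,u}x_{tu}\sum_v(B_{tuv}-B'_{tuv})\,y_v .$$

By the Gilbert-Varshamov bound there are $2^{\Omega(n)}$ arrays, any two of which differ in at least $n/4$ places. Fix two of them, and suppose that they differ in $h_{tu}\le Q$ places of row $(t,u)$. For random $y$, Khintchine's inequality shows that the inner sum has expected absolute value at least $\sqrt{h_{tu}}\ge h_{tu}/\sqrt Q$. Let $x_{tu}$ be the sign of the inner sum. For some $y$, the two costs then differ by at least
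$$\frac{n}{24\sqrt Q}>2\epsilon n\ln d .$$
So no data structure is a sketch of both sets.

Finally, fix the random bits so that the method succeeds on two thirds of the arrays. These arrays lead to distinct data structures, which requires $\Omega(n)$ bits. □

On these instances all entries and squared distances are multiples of $\frac13$. In a good run, every number stored by algorithm SKETCH then has a description of $\mathcal{O}(\log d)$ bits. So the comparison with Theorem 3.1 does not rely on the precision of a word.

COROLLARY 5.1. *For the parameters of Theorem 5.1, a weighted subset that preserves the truncated cost of all solutions within $1\pm\frac\epsilon2$ needs $\Omega\big(kd/(\epsilon^2\ln^3d)\big)$ points in the worst case.*

*Proof.* In the instances above, every center has mass at least $\frac1{12}$ on the coordinates $(u,-1)$, where all points vanish. So all divergences lie in $[\frac1{12},\ln d]$, and the weights are $\mathcal{O}(n\ln d)$. Rounding the weights to multiples of $\epsilon/(24\ln d)$ adds a relative error of at most $\frac\epsilon2$ for the solutions $C_{x,y}$. After rounding, each weighted point takes $\mathcal{O}(\log d)$ bits. The counting argument above applies. □

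**5.2 Stronger singularities.** For $\beta\in\mathbb{R}$ and $p,c\in(0,\infty)^d$ let
$$\mathrm{D}^{(\beta)}(p,c)=\sum_jh(p_j,c_j),\qquad h(x,y)=\int_y^x(x-t)\,t^{\beta-2}\,dt .$$
The value $\beta=1$ gives the Kullback-Leibler divergence, and $\beta=0$ gives the Itakura-Saito divergence. The function $h(x,y)$ increases as $y$ moves away from $x$, and $h(\lambda x,\lambda y)=\lambda^\beta h(x,y)$.

THEOREM 5.2. *Fix $\beta<1$. Let $2\le k\le d$, $\alpha\ge1$ and $N=\binom d{k-1}$. Every one-pass algorithm that returns an $\alpha$-approximate solution under $\mathrm{D}^{(\beta)}$ with probability $\frac23$ needs $\Omega(N)$ bits. This holds already for streams of length $(\alpha N)^{\mathcal{O}(1)}$, where the exponent depends only on $\beta$.*

*Proof.* We reduce from the index problem. Alice holds a family $\mathcal{F}$ of $(k-1)$-subsets of $[d]$, and Bob holds one such subset $J$. For Bob to decide whether $J\in\mathcal{F}$ with probability $\frac23$, a single message from Alice must have $\Omega(N)$ bits [20].

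For $\lambda\le\frac18$, the integral gives
$$h(1,2\lambda)=\Omega(\lambda^{\beta-1}),\qquad h(\lambda,1)\le\max\{1,\lambda^\beta\}\ln\tfrac1\lambda .$$
Since $\beta<1$, the ratio of these quantities grows at least like a positive power of $1/\lambda$. Put $\kappa=2^{\beta-4}$ and $B=Nd\,h(\lambda,1)$. As $d\le N$, we can choose $\lambda=(\alpha N)^{-\mathcal{O}(1)}$ such that
$$h(1,2\lambda)>5\alpha^2B/\kappa.\tag{5.1}$$
Choose an integer $W=(\alpha N)^{\mathcal{O}(1)}$ and a power of two $\xi\le1$ with
$$W\min\{h(\lambda,2\lambda),\,h(1,\tfrac12),\,\kappa\}\ge2\alpha B,\qquad2\alpha B\le W\kappa\xi^2\le8\alpha B .$$

For each $J'\in\mathcal{F}$, Alice inserts the point $p_{J'}$ that equals $1$ on $J'$ and $\lambda$ elsewhere. She sends the memory state to Bob. For $j\in J$, let $b_j$ equal $\lambda$ in coordinate $j$ and $1$ elsewhere. Bob picks some $j_0\in J$ and obtains $b'$ from $b_{j_0}$ by changing one entry from $1$ to $1+\xi$. He inserts $W$ copies of each of these $k$ *heavy* points. If the stream must have a fixed length, Alice also sends $|\mathcal{F}|$ and Bob pads with copies of $b_{j_0}$; this affects none of the bounds below. Let $C$ be an $\alpha$-approximate solution.

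For $J'\ne J$ there is some $j\in J\setminus J'$, and then $\mathrm{D}^{(\beta)}(p_{J'},b_j)\le d\,h(\lambda,1)$. So the centers $b_j$ serve all of Alice's points other than $p_J$ at total cost at most $B$.

Suppose that $J\notin\mathcal{F}$. Taking the heavy points as centers shows that $C$ has cost at most $\alpha B$. By the choice of $W$, the center serving a heavy point is below $2\lambda$ where that point equals $\lambda$, and above $\frac12$ where it equals $1$. Hence two heavy points can share a center only if they are $b_{j_0}$ and $b'$. The best common center of these two is their midpoint [7], and $t^{\beta-2}\ge2^{\beta-2}$ on $[1,2]$. So sharing would cost at least $W\kappa\xi^2>\alpha B$.

Thus the heavy points use $k$ distinct centers, and each of them is below $2\lambda$ in some coordinate of $J$. It follows that
$$\mathrm{D}^{(\beta)}(p_J,C)\ge h(1,2\lambda).$$

Now suppose that $J\in\mathcal{F}$. The centers $p_J$ and $b_j$, $j\in J$, have cost at most $B+W\xi^2/2\le5\alpha B/\kappa$. Since $p_J$ is an input point,
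$$\mathrm{D}^{(\beta)}(p_J,C)\le5\alpha^2B/\kappa .$$
By (5.1), Bob distinguishes the two cases by evaluating $\mathrm{D}^{(\beta)}(p_J,C)$. □

For constant $\alpha$ these streams satisfy $\log n=\mathcal{O}(k\log d)$. Hence space polynomial in $k$, $d$ and $\log n$ is impossible for every $\beta<1$.

## 6 Conclusion

Kullback-Leibler clustering can be approximated within $1+\epsilon$ in one pass with $\tilde{\mathcal{O}}(kd/\epsilon^2)$ words, without any similarity assumption. Among the power divergences with singularities, it is the only one that escapes the exponential lower bound of Theorem 5.2. Subsets that preserve the truncated cost exist with polynomial size, but their size cannot be independent of $d$.

Several questions remain. The factor $\epsilon^{-2}$ is shown to be necessary only for estimating costs. For finding a solution, our lower bound is $\Omega(kd)$. We also do not know how to run an arbitrary offline algorithm on a summary of $\tilde{\mathcal{O}}(kd/\epsilon^2)$ words; Theorem 4.2 allows this only with a factor of about $kd$ more space. Finally, it would be interesting to support deletions.

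## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

[2] M. R. Ackermann and J. Blömer. Coresets and approximate clustering for Bregman divergences. In *SODA*, 2009.

[3] M. R. Ackermann, J. Blömer, and C. Scholz. Hardness and non-approximability of Bregman clustering problems. ECCC Report TR11-015, 2011.

[4] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.

[5] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

[6] O. Bachem, M. Lucic, and A. Krause. Scalable $k$-means clustering via lightweight coresets. In *KDD*, 2018.

[7] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

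[8] V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

[9] V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming $k$-means on well-clusterable data. In *SODA*, 2011.

[10] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, 2003.

[11] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.

[12] R. Chhaya, J. Choudhari, A. Dasgupta, and S. Shit. Online coresets for clustering with Bregman divergences. arXiv:2012.06522, 2020.

[13] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

[14] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. In *FOCS*, 2023.

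[15] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

[16] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA, and projective clustering. *SIAM Journal on Computing*, 49(3), 2020.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[18] S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. In *COLT*, 2007.

[19] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *STOC*, 2004.

[20] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1), 1999.

[21] M. Lucic, O. Bachem, and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In *AISTATS*, 2016.

[22] A. Meyerson. Online facility location. In *FOCS*, 2001.

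[23] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012.

[24] X. Zhu, Y. Tian, L. Huang, and Z. Huang. Space complexity of Euclidean clustering. In *SoCG*, 2024.

## A Appendix

**A.1 The anchor algorithm.** Let $K=\lceil c_2k\log_2n\rceil$, where $c_2\ge2$ and $\tau\ge4$ are sufficiently large absolute constants. Put $f_0=0$. Each phase starts without anchors. Its *items* are the weighted anchors of the previous phase, followed by the unread input points with weight $1$.

**Algorithm Anchors, phase $i$:**

1. *Take the next item $x$, of weight $w$. Let $r$ be its Hellinger distance to the anchors of this phase, with $r=\infty$ if there are none.*
2. *With probability $\min\{1,wr^2/f_i\}$, make $x$ an anchor. If $f_i=0$, do so exactly when $r>0$. Otherwise move the weight of $x$ to a nearest anchor.*
3. *If the phase has $K$ anchors, end it and set $f_{i+1}=\max\{\tau f_i,\delta^2\}$, where $\delta$ is the smallest distance between two of them. Otherwise, if the total price of the phase exceeds $Kf_i$, end it and set $f_{i+1}=\tau f_i$. In all other cases return to step 1.*

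The algorithm stops when no item is left.

**A.2 Proof of Lemma 2.3.** Every move in phase $i$ has price at most $f_i$. So the total price of the phase is at most $(K+1)f_i\le2Kf_i$. For the same reason, a phase cannot end before all anchors of the previous phase have been processed, as there are at most $K$ of them. Anchors do not move within their own phase. This proves i), ii) and the space bound.

A phase ends without reading a new point only if it selects all $K$ old anchors again. This has probability at most $n\delta^2/f_i$. During a sequence of such phases $\delta$ is unchanged, while the threshold starts at $\delta^2$ or above and grows geometrically. So the sequence has expected length $\mathcal{O}(\log n)$, which gives the time bound.

It remains to prove iii). If $opt^{\mathrm H}=0$, then phase $0$ never ends and $f_I=0$. Otherwise, let $C^*$ attain $opt^{\mathrm H}$. The anchors of a phase are distinct input points. If there are $K$ of them, then at least $K-k\ge K/2$ have distance at least $\delta/2$ from $C^*$. Hence $K\delta^2\le8\,opt^{\mathrm H}$ in step 3.

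Let $c_3\ge8$ be a large constant, and consider the first phase $i$ with $Kf_i\ge c_3\,opt^{\mathrm H}$. If there is no such phase, iii) holds. Otherwise $Kf_i\le\tau c_3\,opt^{\mathrm H}$, and it suffices to show that this phase ends with probability at most $0.05$.

Condition on the earlier phases, write $f=f_i$, and run the phase without step 3. Its items $(x_t,w_t)$ now form a fixed sequence of total weight $n$. Put $\delta_t=\mathrm{H}(x_t,C^*)$. As in (2.1),
$$\Phi:=\sum_tw_t\delta_t^2\le2\,opt^{\mathrm H}+2\Big(\sum_{i'<i}\sqrt{2Kf_{i'}}\Big)^2\le Kf\Big(\frac2{c_3}+\frac4{(\sqrt\tau-1)^2}\Big).$$
Let $r_t$ be the distance in step 1, and let $X=\sum_t\min\{f,w_tr_t^2\}$. The expected number of anchors is $\mathrm{E}[X]/f$, and the expected total price is at most $\mathrm{E}[X]$.

An item with $\delta_t^2>f$ contributes at most $w_t\delta_t^2$ to $X$. We group the other items by their nearest center in $C^*$ and by the least integer $j\ge0$ with $\delta_t^2\le2^jf/n$. There are at most $k(\log_2n+2)$ groups.

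Within a group, consider the items up to and including the first one that becomes an anchor. Their selection probabilities have expected sum at most $1$, so their expected contribution to $X$ is at most $f$. Every later item of the group satisfies $r_t^2\le4\cdot2^jf/n\le8\delta_t^2+4f/n$. Therefore
$$\mathrm{E}[X]\le fk(\log_2n+2)+4f+8\Phi .$$

If the phase ends, then $f$ times the number of anchors plus the total price is at least $Kf$. By Markov's inequality, this has probability at most
$$\frac{2\,\mathrm{E}[X]}{Kf}\le\frac{2k(\log_2n+2)+8}{K}+\frac{32}{c_3}+\frac{64}{(\sqrt\tau-1)^2}.$$
For sufficiently large $c_2$, $c_3$ and $\tau$, the right-hand side is at most $0.05$. □
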